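\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem*{brm}{Budget Randomized Mechanism}
\newtheorem*{qrm}{Quantile Randomized Mechanism}
\newtheorem*{trm}{Two-Group Randomized Mechanism}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Randomized Strategyproof Mechanisms for Group-Fair Facility Location:\\
Improved Bounds in General and Tight Bounds for Two Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the placement of one facility on the real line when agents have private locations and belong to publicly known groups. The objectives are the maximum total group cost and the maximum average group cost of Zhou, Li and Chan. For both, the best deterministic strategyproof approximation ratio is $2$, and the best ratio of randomized mechanisms that are strategyproof in expectation was known to lie between $3/2$ and $2$. We improve both ends of this range for both objectives. For the maximum total group cost, we give a mechanism with ratio at most $67/36<1.862$ and a lower bound of $1+1/\sqrt3>1.577$. For the maximum average group cost, we give a mechanism with ratio at most $13/8=1.625$ and a lower bound of $(3+\sqrt{10})/4>1.540$. These lower bounds let the number and the sizes of the groups grow. For two groups of unrestricted sizes we determine the optimal ratios exactly: $(5+4\sqrt2)/7\approx1.522$ for the first objective and $3/2$ for the second.
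\end{abstract}

\section{Introduction}

In a facility location problem (FLP) with strategic agents \cite{PT}, a planner collects reported locations on the real line and chooses a point for a facility. No payments are available, so the rule itself must discourage false reports, and it can usually only approximate the planner's objective.

Zhou, Li and Chan \cite{ZLC} introduced \emph{group-fair FLPs}, in which the agents form groups and the planner is judged by the worst-served group. They considered the maximum total group cost ($mtgc$) and the maximum average group cost ($magc$). They gave a deterministic $3$-approximation for both objectives, a randomized $2$-approximation for the $magc$, and lower bounds of $2$ (deterministic) and $3/2$ (randomized). The deterministic ratio has since been settled at $2$; see Guo and Zhou \cite{GZ}. These results leave open how much randomization helps, and whether the ratio $3/2$, which is optimal for singleton groups \cite{PT}, remains achievable.

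\paragraph{Our Key Challenges and Contribution.}
There are two difficulties. On the side of upper bounds, a lottery may put a little probability near each of many different groups. These errors add up, while the optimum pays for only one group. On the side of lower bounds, the standard argument examines the outcome around a single point and stops at $3/2$. We handle the first difficulty by choosing the probability that the facility passes a point according to how that point splits the groups. We handle the second by transporting an estimate along a sequence of profiles, using the convexity of expected distance. Table~\ref{tab:summary} lists the results.

\begin{table}[htb]
\centering
\begin{tabular}{c|c|c|c|c|c}
\toprule
Objective & Groups & Known \cite{ZLC,GZ} & New LB & New UB & Mechanism\\
\midrule
$mtgc$ & any number & $[1.5,\,2]$ & $1+1/\sqrt3\approx1.577$ & $67/36\approx1.861$ & BRM\\
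$magc$ & any number & $[1.5,\,2]$ & $(3+\sqrt{10})/4\approx1.541$ & $13/8=1.625$ & QRM\\
\midrule
$mtgc$ & two & $[1.5,\,2]$ & \multicolumn{2}{c|}{$(5+4\sqrt2)/7\approx1.522$ (tight)} & TRM\\
$magc$ & two & $[1.5,\,2]$ & \multicolumn{2}{c|}{$3/2$ (tight)} & TRM\\
\bottomrule
\end{tabular}
\caption{Lower bounds (LB) and upper bounds (UB) for mechanisms that are strategyproof in expectation. All ratios are worst-case over the group sizes.}
\label{tab:summary}
\end{table}

\begin{itemize}
\item For the $mtgc$, the Budget Randomized Mechanism (BRM) has ratio at most $67/36$. With an unrestricted number of groups, no strategyproof mechanism has ratio below $1+1/\sqrt3$.
\item For the $magc$, the Quantile Randomized Mechanism (QRM) has ratio at most $13/8$. With an unrestricted number of groups, this is within $0.085$ of the best possible ratio.
\item For two groups, the Two-Group Randomized Mechanism (TRM) is optimal for each objective. The two optimal ratios differ, although the deterministic ones coincide.
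\end{itemize}
We do not determine the exact ratios for an unrestricted number of groups.

\paragraph{Related Work.}
Minimizing the largest group cost is one of the equity measures reviewed by Marsh and Schilling \cite{MS}. The closest works to ours are \cite{ZLC} and \cite{GZ}. The deterministic \textsc{Balanced} mechanism of \cite{GZ} compares the largest weight that a group has to the left of a point with the largest weight that a group has to its right. It achieves ratio $2$ for a weighted generalization of both objectives. Guo and Zhou also credit earlier $2$-approximations, in related models, to Aziz et al.\ and to Li et al. BRM and QRM use the same two quantities as \textsc{Balanced}.

Our mechanisms draw a random generalized median \cite{Moulin,EPS}, and output either this point or its expectation, each with probability $1/2$. This template is due to Feldman and Wilf \cite{FW}, whose \emph{parameterized boomerang} mechanisms extend the left-right-middle mechanism of Procaccia and Tennenholtz \cite{PT}. Our contribution is the choice of the distributions and their analysis. Our lower bounds use two known tools: the outward move of an agent from \cite{PT}, and the partial group strategyproofness of Lu et al.\ \cite{Lu}. For the maximum cost, lower bounds above $3/2$ are known in higher dimensions (e.g., \cite{BT}); ours hold on the line. Other variants of FLPs are surveyed in \cite{survey}.

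\section{Preliminary}

This section fixes the model and collects the tools for the upper and the lower bounds. We write $a^+=\max\{a,0\}$.

\subsection{Group-Fair Facility Location Problems}

The agents $N=\{1,\dots,n\}$ are partitioned into publicly known nonempty groups $G_1,\dots,G_m$, where $G_1$ is a largest group. A profile is a vector $x\in\mathbb R^n$ of locations. A randomized mechanism $f$ maps the partition and the profile to a random facility location $Y$. An agent at $z$ has cost
\[
u(z;x)=\E_{Y\sim f(x)}|Y-z|,
\]
which is convex in $z$.

\begin{definition}
A mechanism is \textbf{strategyproof} (in expectation) if $u(x_i;x)\le u(x_i;(x_i',x_{-i}))$ for every profile $x$, agent $i$ and report $x_i'$.
\end{definition}

\paragraph{Group-fair Cost Objectives.}
The two objectives of \cite{ZLC} are
\[
mtgc(y,x)=\max_j\sum_{i\in G_j}|y-x_i|,\qquad
magc(y,x)=\max_j\frac1{|G_j|}\sum_{i\in G_j}|y-x_i|.
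\]
To treat them together, give each member of $G_j$ the weight $\omega_j=1/|G_1|$ for the $mtgc$, and $\omega_j=1/|G_j|$ for the $magc$. The weight of $G_j$ is $w_j=\omega_j|G_j|$, so $w_j\le w_1=1$. Let
\[
F_j(y)=\omega_j\sum_{i\in G_j}|y-x_i|,\qquad F(y)=\max_jF_j(y).
\]
We write $F(y;x)$ when the profile matters. The function $F$ equals $mtgc/|G_1|$ or $magc$. It is convex, piecewise linear and $1$-Lipschitz. A mechanism has approximation ratio at most $\alpha$ if $\E F(Y)\le\alpha\min_yF(y)$ on every instance. As in \cite{ZLC}, the expectation is taken outside the maximum.

For $S\subseteq N$, define
\[
R_j(S)=\omega_j|G_j\cap S|,\quad L_j(S)=w_j-R_j(S),\quad R(S)=\max_jR_j(S),\quad L(S)=\max_jL_j(S).
\]
Given a profile, let $S_t=\{i:x_i>t\}$. We view any function of $S$ as a function of $t$ by evaluating it at $S_t$, and integrals are over $t$ unless stated otherwise. Thus $L_j,L$ are nondecreasing in $t$ and $R_j,R$ are nonincreasing. Statements about derivatives are meant outside finitely many points. We have
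\begin{equation}\label{eq:layer}
F_j'=L_j-R_j,\qquad F_j(0)=\int_{-\infty}^0L_j+\int_0^\infty R_j.
\end{equation}

\subsection{Cut Rules}

\begin{definition}
A \textbf{cut rule} is a function $\phi:2^N\to[0,1]$ that is nondecreasing under inclusion and satisfies $\phi(\emptyset)=0$ and $\phi(S)+\phi(N\setminus S)=1$. Given a profile, let $Z$ be the random point with $\Pr[Z>t]=\phi(S_t)$. The \textbf{mechanism of $\phi$} outputs $Z$ with probability $1/2$ and $\bar z=\E Z$ with probability $1/2$.
\end{definition}

The point $Z$ is supported on the reported locations, so its distribution is obtained by sorting them and evaluating $\phi$ at most $n$ times. The following is a special case of \cite[Theorem 9]{FW}. We include a short proof.

\begin{proposition}\label{pro:sp}
The mechanism of any cut rule is strategyproof.
\end{proposition}

\begin{proof}
Let agent $i$ have true location $z$, and set
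\[
P_z=\E(Z-z)^+=\int_z^\infty\phi,\qquad Q_z=\E(z-Z)^+=\int_{-\infty}^z(1-\phi).
\]
Her cost is $\frac12(P_z+Q_z)+\frac12|P_z-Q_z|=\max\{P_z,Q_z\}$. The truthful report keeps her out of $S_t$ for all $t>z$ and in $S_t$ for all $t<z$. By monotonicity of $\phi$, it minimizes both $P_z$ and $Q_z$.
\end{proof}

These mechanisms commute with translations, positive scalings and, since $\phi(S)+\phi(N\setminus S)=1$, reflections. If $\min F=0$, all agents coincide and the output is optimal. It therefore suffices to analyze \emph{normalized} profiles, in which $0$ minimizes $F$ and $F(0)=1$. For these, \eqref{eq:layer} gives
\begin{equation}\label{eq:tail}
R(t)\le\min\{1,1/t\}\quad\text{and}\quad L(-t)\le\min\{1,1/t\}\qquad(t>0).
\end{equation}
Write $P=\int_0^\infty\phi$ and $Q=\int_{-\infty}^0(1-\phi)$, so that $\bar z=P-Q$. The ratio on the profile is $1+\Delta$, where $\Delta=\E F(Y)-1$. Expressing $F(Z)-F(0)$ as an integral of $F'$ yields
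\begin{equation}\label{eq:excess}
2\Delta=\int_0^\infty F'\phi+\int_{-\infty}^0(-F')(1-\phi)+F(\bar z)-1.
\end{equation}

\begin{lemma}\label{lem:mean}
Consider a normalized profile with $\bar z\ge0$. Let $A$ be bounded and nondecreasing on $[0,\infty)$, with $F'\le A$ on $(0,\bar z)$, and let $\eta=A(\bar z)$. Then
\[
F(\bar z)-1\le\int_0^\infty\min\{A,\eta\}\,\phi-\eta Q.
\]
\end{lemma}

\begin{proof}
Since $\phi\le1$,
\[
F(\bar z)-1\le\int_0^{\bar z}A=\eta\bar z-\int_0^\infty(\eta-A)^+\le\eta(P-Q)-\int_0^\infty(\eta-A)^+\phi.
\]
The claim follows from $\eta-(\eta-A)^+=\min\{A,\eta\}$.
\end{proof}

\subsection{Constraints on All Strategyproof Mechanisms}

The next two lemmas make no assumption on the form of the mechanism. The first is the partial group strategyproofness of \cite{Lu}.

\begin{lemma}\label{lem:move}
If $x'$ is obtained from $x$ by moving some agents located at $z$, then any strategyproof mechanism satisfies $u(z;x)\le u(z;x')$.
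\end{lemma}

\begin{proof}
Move the agents one at a time. Each step is a misreport by an agent at $z$.
\end{proof}

\begin{lemma}\label{lem:pin}
Consider a strategyproof mechanism with ratio at most $1+\beta$. Suppose that, in profile $x$, some members of $G_j$ of total weight $v$ are at $z$, and that $\gamma=2v-w_j-2\omega_j>0$. Then $u(z;x)\le\beta F(z;x)/\gamma$.
\end{lemma}

\begin{proof}
Move one of these agents by the distance $(F(z;x)-F_j(z;x))/\omega_j$, obtaining $x'$. Then $F_j(z;x')=F(z;x')=F(z;x)$. Members of weight $v-\omega_j$ stay at $z$, and the other members of $G_j$ have weight $w_j-v+\omega_j$. By the triangle inequality, $F(y;x')\ge F_j(y;x')\ge F(z;x)+\gamma|y-z|$ for all $y$. Hence
\[
F(z;x)+\gamma\,u(z;x')\le(1+\beta)F(z;x),
\]
and Lemma~\ref{lem:move} completes the proof.
\end{proof}

\section{Mechanism Design for Group-Fair Objectives}

In this section the number of groups is arbitrary. We first define one mechanism for each objective and check strategyproofness.

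The first mechanism is built from a budget $\Gamma$ whose integral can be charged to the optimal cost. Let $q=9/16$ and
\[
g_\rho(l,r)=\begin{cases}\rho&\text{if }r\ge\rho,\\(\rho-l)^+&\text{if }r<\rho,\end{cases}
\qquad J(l,r)=\int_q^1\frac{g_\rho(l,r)}{\rho^2}\,d\rho.
\]

\begin{brm}[BRM]
With the $mtgc$ weights, let $\Gamma=\frac49R_1+\frac12J(L,R)$ and $\bar\Gamma=\frac49L_1+\frac12J(R,L)$. Run the mechanism of
\[
\phi=\frac{R\,\Gamma}{R\,\Gamma+L\,\bar\Gamma}.
\]
\end{brm}

For the second mechanism, define the continuous nondecreasing function $\psi:[0,1]\to[0,1/2]$ by
\[
\psi(l)=0\quad\text{for }l\le\tfrac8{11},\qquad
\psi(l)=1-\frac1{2\sqrt{3-2/l}}\quad\text{for }l\ge\tfrac8{11}.
\]

\begin{qrm}[QRM]
With the $magc$ weights, say that $S$ \emph{wins} if $R(S)>L(S)$, or if $R(S)=L(S)$ and agent $1$ is in $S$. Run the mechanism of the rule with $\phi(S)=1-\psi(L(S))$ if $S$ wins, and $\phi(S)=\psi(R(S))$ otherwise.
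\end{qrm}

\begin{proposition}
BRM and QRM are strategyproof.
\end{proposition}

\begin{proof}
By Proposition~\ref{pro:sp}, it suffices to check that both rules are cut rules. Enlarging $S$ weakly increases $R_j,R$ and weakly decreases $L_j,L$, and complementing $S$ exchanges the two pairs. Both rules have $\phi(\emptyset)=0$.

For BRM, the denominator is at least $\frac49(R_1^2+L_1^2)>0$. The function $g_\rho(l,r)$ is nonincreasing in $l$ and nondecreasing in $r$. Hence $R\Gamma$ is nondecreasing in $S$, $L\bar\Gamma$ is nonincreasing, and complementation exchanges them.

For QRM, exactly one of $S$ and $N\setminus S$ wins, so their values sum to $1$. Supersets of winning sets win. The rule is monotone on winning sets and on the other sets separately, and it is at least $1/2$ on the former and at most $1/2$ on the latter.
\end{proof}

\subsection{Maximum Total Group Cost}

We begin with the upper bound. The first step shows that the budgets cover the integrands arising from \eqref{eq:excess}.

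\begin{lemma}\label{lem:budget}
BRM satisfies $L\phi\le\Gamma$ and $R(1-\phi)\le\bar\Gamma$ for every set $S$.
\end{lemma}

\begin{proof}
Both claims follow from $R\Gamma+L\bar\Gamma\ge LR$. This inequality is symmetric under complementation and trivial if $LR=0$, so assume $0<R\le L$. Let $\xi=L/R\ge1$. We must show $\Gamma+\xi\bar\Gamma\ge L$. Since $L_1+R_1=1$ and $R_1\le R\le1/\xi$,
\begin{equation}\label{eq:b1}
R_1+\xi L_1=\xi-(\xi-1)R_1\ge\xi-1+1/\xi.
\end{equation}
Let $c=\ln(1/q)=0.5753\ldots>23/40$. We claim that
\begin{equation}\label{eq:b2}
J(L,R)+\xi J(R,L)\ge c(1+\xi)-\ln\xi+2L-2.
\end{equation}
If $L\ge q$, this follows from
\begin{align*}
J(L,R)&=\Big(\ln\frac Rq\Big)^++\int_L^1\frac{\rho-L}{\rho^2}\,d\rho\ \ge\ c-\ln\xi-(1-L),\\
J(R,L)&=\ln\frac Lq+\int_L^1\frac{\rho-R}{\rho^2}\,d\rho\ =\ c-\frac{1-L}{\xi}.
\end{align*}
If $L<q$, then $J(L,R)=c-L(1/q-1)$ and $J(R,L)=c-R(1/q-1)$. The left side of \eqref{eq:b2} is then $c(1+\xi)+2L-2L/q$, and the claim again holds.

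Combining \eqref{eq:b1}, \eqref{eq:b2}, $c>23/40$ and $\ln\xi\le(\xi-1/\xi)/2$, we obtain
\[
2(\Gamma+\xi\bar\Gamma-L)\ge\frac89\Big(\xi-1+\frac1\xi\Big)+c(1+\xi)-\ln\xi-2
\ge\frac{347\xi+500/\xi-833}{360}.
\]
This is positive by the AM--GM inequality, because $4\cdot347\cdot500=694000>693889=833^2$.
\end{proof}

\begin{theorem}\label{thm:mtgc-ub}
For any number of groups, BRM has an approximation ratio of at most $67/36$ for the $mtgc$.
\end{theorem}

\begin{proof}
Take a normalized profile. By reflection assume $\bar z\ge0$, and let $\lambda=L(\bar z)$. By \eqref{eq:layer}, $-R\le F'\le L$. Equation \eqref{eq:excess} and Lemma~\ref{lem:mean} with $A=L$ give
\[
\Delta\le\int_0^\infty L\phi+\frac12\int_{-\infty}^0(R-\lambda)(1-\phi).
\]
Since $R\le1$, we have $R-\lambda\le(1-\lambda)R$. By Lemma~\ref{lem:budget},
\begin{equation}\label{eq:charge}
\Delta\le\int_0^\infty\Gamma+\frac{1-\lambda}2\int_{-\infty}^0\bar\Gamma.
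\end{equation}
By \eqref{eq:layer}, the terms $\frac49R_1$ and $\frac49L_1$ together contribute at most $\frac49F_1(0)\le\frac49$.

For the remaining terms, we charge each level $\rho\in[q,1]$ to a single group. Each set $\{t:R_j(t)\ge\rho\}$ is empty or a left half-line, and it is nonempty for $j=1$. Choose $j$ for which this set is largest. Then $w_j\ge\rho$, and $R_j\ge\rho$ wherever $R\ge\rho$. Moreover, $R_j=w_j-L_j\ge\rho-L$ and $L_j=w_j-R_j\ge\rho-R$. Thus, for every $t$,
\[
g_\rho(L,R)\le R_j,\qquad g_\rho(R,L)\le L_j+\rho\,\one[L\ge\rho].
\]
The integral of $\rho\,\one[L\ge\rho]$ over $t<0$ is at most $1$ by \eqref{eq:tail}. It vanishes if $\rho>\lambda$, because $L(t)\le\lambda$ for $t<0$. Using $F_j(0)\le1$, we conclude that
\[
\int_0^\infty g_\rho(L,R)+\frac{1-\lambda}2\int_{-\infty}^0g_\rho(R,L)\le1+\frac{1-\lambda}2\,\one[\rho\le\lambda].
\]
Integrate over $\rho\in[q,1]$ against $d\rho/(2\rho^2)$. The constant $1$ contributes $7/18$. The last term contributes nothing if $\lambda\le q$, and otherwise contributes
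\[
\frac{1-\lambda}4\Big(\frac{16}9-\frac1\lambda\Big)=\frac14\Big(\frac{25}9-\frac{16\lambda}9-\frac1\lambda\Big)\le\frac14\Big(\frac{25}9-\frac83\Big)=\frac1{36}.
\]
Therefore \eqref{eq:charge} gives $\Delta\le\frac49+\frac7{18}+\frac1{36}=\frac{31}{36}$.
\end{proof}

We now turn to the lower bound. Lemma~\ref{lem:pin} gives a strong estimate at the location of a large group and a weaker one at the location of a smaller group. We carry the strong estimate outward through a sequence of slowly shrinking groups.

\begin{theorem}\label{thm:mtgc-lb}
If the number and the sizes of the groups are unrestricted, every randomized strategyproof mechanism has an approximation ratio of at least $1+1/\sqrt3$ for the $mtgc$.
\end{theorem}

\begin{proof}
Suppose the ratio is at most $1+\beta$. Fix a rational $a\in(0,1/2)$ and an integer $p\ge1$. Let $h=a/p$ and $a_i=ih$ for $0\le i\le p$. Choose an integer $n_0>6$ such that every $n_0/(1+a_i)$ is an integer.

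\emph{The profiles.} For each $i\in\{0,\dots,p\}$, the base profile has a \emph{left core} of $n_0/(1+a_i)$ agents at $-a_i$ and a \emph{right core} of the same size at $1+a_i$. Each core is a separate group, and every agent has weight $1/n_0$. For $s\in[0,1/2]$, let
\[
d(s)=1+s,\qquad \sigma(s)=\frac1{1+s},\qquad V(s)=1+s+s^2,
\]
and write $d_i=d(a_i)$. Let $x^i$ be obtained from the base profile by moving left core $k$ to $-d_k$ for every $k>i$, so that $x^p$ is the base profile. We use the following properties.
\begin{enumerate}
\item[(a)] $F(0;x^i)\le1$ for all $i$.
\item[(b)] Twice the weight of a core with index $i$, minus the weight of its group, is $\sigma(a_i)\ge1/3$. Also $\sigma(0)=1$.
\item[(c)] $V(0)=1$. On $[0,1/2]$ we have $d(s)>s$, $V''(s)\le32$ and
\[
V(s)+(d(s)-s)V'(s)=\frac{1+d(s)}{\sigma(s)}.
\]
\end{enumerate}
Property (a) holds because a core of weight $1/(1+a_k)$ is always within distance $1+a_k$ of $0$. Property (b) is immediate, and both sides of the identity in (c) equal $(1+s)(2+s)$.

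\emph{The induction.} Let $\beta'=\beta/(1-6/n_0)$ and $U_i=u(-a_i;x^i)$. We claim that
\begin{equation}\label{eq:ind}
U_i\le\beta'\big(V(a_i)+16ih^2\big).
\end{equation}
For $i=0$, this follows from Lemma~\ref{lem:pin} applied to left core $0$. Let $i\ge1$, and let $H$ be the tangent line of $V$ at $a_i$. By (c), $V(a_{i-1})\le H(a_{i-1})+16h^2$. The induction hypothesis therefore gives
\begin{equation}\label{eq:near}
u(-a_{i-1};x^{i-1})\le\beta'\big(H(a_{i-1})+16ih^2\big).
\end{equation}
In $x^{i-1}$, left core $i$ is at $-d_i$. By (a) and the Lipschitz property, $F(-d_i;x^{i-1})\le1+d_i$. Lemma~\ref{lem:pin}, (b) and (c) give
\begin{equation}\label{eq:far}
u(-d_i;x^{i-1})\le\frac{\beta(1+d_i)}{\sigma(a_i)-2/n_0}\le\beta'\,\frac{1+d_i}{\sigma(a_i)}=\beta'H(d_i).
\end{equation}
We have $a_{i-1}<a_i<d_i$, the function $u(\cdot\,;x^{i-1})$ is convex, and $H$ is affine. Hence \eqref{eq:near} and \eqref{eq:far} imply
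\[
u(-a_i;x^{i-1})\le\beta'\big(H(a_i)+16ih^2\big)=\beta'\big(V(a_i)+16ih^2\big).
\]
The profile $x^{i-1}$ is obtained from $x^i$ by moving agents located at $-a_i$. So $U_i\le u(-a_i;x^{i-1})$ by Lemma~\ref{lem:move}, which proves \eqref{eq:ind}.

\emph{The bound.} For $i=p$ we get $u(-a;x^p)\le\beta'(V(a)+16a^2/p)$. The base profile is symmetric about $1/2$, so the same argument applied to the right cores gives the same bound for $u(1+a;x^p)$. By the triangle inequality,
\[
1+2a\le u(-a;x^p)+u(1+a;x^p)\le2\beta'\big(V(a)+16a^2/p\big).
\]
Letting $n_0\to\infty$ and then $p\to\infty$ yields
\begin{equation}\label{eq:lb}
\beta\ge\frac{1+2a}{2V(a)}.
\end{equation}
By continuity, this holds for all real $a\in(0,1/2)$. At $a=(\sqrt3-1)/2$ we have $V(a)=3/2$, and thus $\beta\ge1/\sqrt3$.
\end{proof}

\subsection{Maximum Average Group Cost}

For the $magc$ all groups have weight $1$. The slope of $F$ is then at most $2L-1$, which leads to a better upper bound.

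\begin{theorem}\label{thm:magc-ub}
For any number of groups, QRM has an approximation ratio of at most $13/8$ for the $magc$.
\end{theorem}

\begin{proof}
For $s\ge0$, let $T(s)=\int_s^\infty\psi(\min\{1,1/t\})\,dt$. This function is convex because its integrand is nonincreasing. It vanishes for $s\ge11/8$, and direct integration gives
\begin{equation}\label{eq:T}
T(s)=\frac{13}8-s-\frac12\sqrt{3-2s}\quad\Big(1\le s\le\frac{11}8\Big),\qquad T(0)=\frac12+T(1)=\frac58.
\end{equation}

Take a normalized profile with $\bar z\ge0$, and let $\lambda=L(\bar z)$. We have $-1\le F'\le2L-1$. Equation \eqref{eq:excess} and Lemma~\ref{lem:mean} with $A=2L-1$ give
\begin{equation}\label{eq:avg}
\Delta\le\int_0^\infty k(L)\,\phi+(1-\lambda)Q,\qquad\text{where }k(l)=l+\min\{l,\lambda\}-1\le\lambda.
\end{equation}
Let $M$ be the point such that $S_t$ wins exactly for $t<M$. If $M\le0$, then $\phi=\psi(R)$ for $t>0$. By $Q\le P$ and \eqref{eq:tail}, we get $\Delta\le\lambda P+(1-\lambda)Q\le P\le T(0)=5/8$.

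Suppose now that $M>0$. Among the finitely many values of $L$ on $(0,M)$, let $l$ maximize $k(l)(1-\psi(l))$. Since $0\le F'\le2L-1$ for $t>0$, we have $l\ge1/2$. Put $\tau=1/l$. For $t<M$ close to $M$, we have $l\le L(t)\le R(t)\le1/t$, so $M\le\tau$. For $t<0$, the set $S_t$ wins and $L(t)\le\min\{l,1/|t|\}$. Therefore
\[
Q\le\bar Q:=\int_0^\infty\psi(\min\{l,1/t\})\,dt=\tau\psi(l)+T(\tau)\le T(0).
\]
Splitting the integral in \eqref{eq:avg} at $M$ gives $\Delta\le B(M)$, where
\[
B(s)=s\,k(l)(1-\psi(l))+\lambda T(s)+(1-\lambda)\bar Q.
\]
The function $B$ is convex and $B(0)\le T(0)=5/8$. As $0<M\le\tau$, it remains to bound
\[
B(\tau)=\tau\big(l+\min\{l,\lambda\}-1\big)(1-\psi(l))+(1-\lambda)\tau\psi(l)+T(\tau).
\]
For fixed $l$, this expression is piecewise linear in $\lambda$. Its slope is $\tau(1-2\psi(l))\ge0$ for $\lambda<l$ and $-\tau\psi(l)\le0$ for $\lambda>l$. It is thus largest at $\lambda=l$, and
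\[
B(\tau)\le(2-\tau)(1-\psi(l))+(\tau-1)\psi(l)+T(\tau)=\tau-1+(3-2\tau)(1-\psi(l))+T(\tau).
\]
If $\tau\le11/8$, then $(3-2\tau)(1-\psi(l))=\frac12\sqrt{3-2\tau}$, and the right side equals $5/8$ by \eqref{eq:T}. If $\tau>11/8$, it equals $2-\tau<5/8$. In all cases $\Delta\le5/8$.
\end{proof}

For the lower bound, we fill up the groups of Theorem~\ref{thm:mtgc-lb} to a common size.

\begin{theorem}\label{thm:magc-lb}
If the number and the sizes of the groups are unrestricted, every randomized strategyproof mechanism has an approximation ratio of at least $(3+\sqrt{10})/4$ for the $magc$.
\end{theorem}

\begin{proof}
Start with the base profile in the proof of Theorem~\ref{thm:mtgc-lb}. Add agents at $1$ to the group of each left core, and agents at $0$ to the group of each right core, until every group has $n_0$ members. Every agent again has weight $1/n_0$, and the profile is still symmetric about $1/2$. Define the profiles $x^i$ as before, moving only cores, but with
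\[
d(s)=1,\qquad\sigma(s)=\frac{1-s}{1+s},\qquad V(s)=\frac{1+s^2}{1-s}=\frac2{1-s}-1-s.
\]
We check properties (a)--(c). At $y=0$, the group of a right core has cost $1$, and the group of left core $k$ has cost at most $\frac1{1+a_k}+\frac{a_k}{1+a_k}=1$. This gives (a). Property (b) follows from $\frac2{1+a_i}-1=\sigma(a_i)$ and $a_i\le1/2$. For (c), we have $V(0)=1$, $d(s)>s$, $V''(s)=4/(1-s)^3\le32$ and
\[
V(s)+(1-s)V'(s)=\frac4{1-s}-2=\frac2{\sigma(s)}.
\]
The derivation of \eqref{eq:lb} therefore applies without change. A ratio of at most $1+\beta$ requires
\[
\beta\ge\frac{(1+2a)(1-a)}{2(1+a^2)}\qquad\text{for all }a\in(0,1/2).
\]
At $a=\sqrt{10}-3$, the right side is $(\sqrt{10}-1)/4$.
\end{proof}

\section{Tight Bounds for Two Groups}

In this section $m=2$, and we find the optimal ratio for each objective. Let $w=w_2\le1$, so that $w=1$ for the $magc$. Define
\[
\beta^*=\frac2{2\sqrt2+1}=\max_{\xi\ge0}\frac{2\xi}{2\xi^2+\xi+1},\qquad\text{so that}\quad1+\beta^*=\frac{5+4\sqrt2}7.
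\]
The maximum is attained at $\xi=1/\sqrt2$. Set $b=1/2$ if $w=1$, and $b=\beta^*>1/2$ if $w<1$.

Say that $G_j$ \emph{supports} $S$ if $R_j(S)>L_j(S)$, or if equality holds and the lowest-indexed member of $G_j$ is in $S$. As functions of $S$, let
\[
\ell=L_1-R_1,\qquad r=R_2-L_2,\qquad D=\tfrac12\big(\ell+\max\{\ell,w\}\big).
\]
If $G_1$ does not support $S$, then $\ell\ge0$ and $D>0$.

\begin{trm}[TRM]
Let $\phi(S)=1$ if both groups support $S$, and $\phi(S)=0$ if neither does. If only $G_2$ supports $S$, let $\phi(S)=\min\{1,\,bR_2/D\}$. If only $G_1$ does, let $\phi(S)=1-\phi(N\setminus S)$. Run the mechanism of $\phi$.
\end{trm}

\begin{proposition}
TRM is strategyproof.
\end{proposition}

\begin{proof}
Each group supports exactly one of $S$ and $N\setminus S$, and none supports $\emptyset$. So only monotonicity needs checking. Let $S\subseteq S'$. Every supporter of $S$ supports $S'$. If the two sets have different supporters, then $\phi(S)=0$ or $\phi(S')=1$. If both are supported by $G_2$ alone, then $\phi(S)\le\phi(S')$, because $R_2$ is nondecreasing and $D$ is nonincreasing in the set. The case of $G_1$ alone follows by complementation, and in the remaining cases $\phi(S)=\phi(S')$. Now apply Proposition~\ref{pro:sp}.
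\end{proof}

\begin{theorem}\label{thm:two-ub}
For two groups, TRM has an approximation ratio of at most $(5+4\sqrt2)/7$ for the $mtgc$ and at most $3/2$ for the $magc$, when run with the weights of the respective objective.
\end{theorem}

\begin{proof}
We show that $\Delta\le b$. Let $M_j$ be the point such that $G_j$ supports $S_t$ exactly for $t<M_j$. By reflection, assume $M_1\le M_2$. Both $F_1$ and $F_2$ are nonincreasing to the left of $M_1$ and nondecreasing to the right of $M_2$. We may thus normalize so that $M_1\le0\le M_2$. The points $Z$ and $\bar z$ lie in $[M_1,M_2]$. On $(M_1,M_2)$, only $G_2$ supports $S_t$, and
\[
0\le\ell\le1,\qquad0\le r\le w,\qquad-r\le F'\le\ell,\qquad D\phi\le bR_2.
\]
Equation \eqref{eq:excess} gives
\begin{equation}\label{eq:two}
2\Delta\le\int_0^{M_2}\ell\phi+\int_{M_1}^0r(1-\phi)+F(\bar z)-1.
\end{equation}

\emph{Case 1: $\bar z\ge0$.} Lemma~\ref{lem:mean} with $A=\max\{\ell,w\}$ gives $F(\bar z)-1\le\int_0^{M_2}\max\{\ell,w\}\phi-wQ$. The second integral in \eqref{eq:two} is at most $wQ$. Hence
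\[
\Delta\le\int_0^{M_2}D\phi\le b\int_0^{M_2}R_2\le bF_2(0)\le b.
\]

\emph{Case 2: $\bar z<0$.} Now $F(\bar z)-1\le w|\bar z|=w(Q-P)$. Since $r+w=2R_2$, we obtain
\begin{equation}\label{eq:two2}
\Delta\le\frac12\int_0^{M_2}(\ell-w)\phi+\int_{M_1}^0R_2(1-\phi).
\end{equation}
Where $\ell>w$, we have $D=\ell$ and $(\ell-w)\phi\le(1-w)\ell\phi\le(1-w)bR_2$. Elsewhere the first integrand is nonpositive. So the first term of \eqref{eq:two2} is at most $b(1-w)/2$.

For the second term, we claim that $R_2(1-\phi)\le b(\ell+w)/2$ on $(M_1,M_2)$. This is clear if $\phi=1$. Otherwise, with $\xi=R_2/D$, the left side is $D\xi(1-b\xi)$.
\begin{itemize}
\item If $\ell\le w$, then $D=(\ell+w)/2$ and $\xi(1-b\xi)\le1/(4b)\le b$, as required.
\item If $\ell>w$, then $w<1$, $b=\beta^*$ and $D=\ell$. The definition of $\beta^*$ gives $\xi(1-b\xi)\le b(1+\xi)/2$. So the left side is at most $b(\ell+R_2)/2\le b(\ell+w)/2$.
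\end{itemize}
Finally, $(1-w)(1-\ell)\ge0$ gives $\ell+w\le(1+w)(1+\ell)/2=(1+w)L_1$. By \eqref{eq:layer}, the second term of \eqref{eq:two2} is at most $b(1+w)/2$. The two bounds sum to $b$.
\end{proof}

Both ratios are best possible. For the $magc$, the matching lower bound is already in \cite{ZLC}, and it is also the case $w=1$ of the argument below.

\begin{theorem}\label{thm:two-lb}
For two groups of unrestricted sizes, every randomized strategyproof mechanism has an approximation ratio of at least $(5+4\sqrt2)/7$ for the $mtgc$ and at least $3/2$ for the $magc$.
\end{theorem}

\begin{proof}
Consider the $mtgc$, and suppose the ratio is at most $1+\beta$. Fix a rational $w\in[1/2,1]$ and group sizes $|G_1|=n_0>2$ and $|G_2|=wn_0$. For $s>0$, let $x^s$ place all of $G_1$ at $0$ and all of $G_2$ at $s$. Define
\[
e(s)=\frac1s\,\E_{Y\sim f(x^s)}Y,\qquad\bar e=\sup_{s>0}e(s).
\]
Since $F(0;x^s)=ws$, Lemma~\ref{lem:pin} gives $e(s)\le u(0;x^s)/s\le\beta'w$, where $\beta'=\beta/(1-2/n_0)$. Thus $\bar e\le\beta'w$.

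Let $y^*=sw/(1+w)$. Then $F(y^*;x^s)=y^*$, and for all $y$,
\[
F(y;x^s)\ge\max\{y,\,w(s-y)\}=y^*+\frac{1+w}2|y-y^*|+\frac{1-w}2(y-y^*).
\]
Lemma~\ref{lem:move}, applied to the move of $G_2$ from $y^*$ to $s$, gives
\[
u(y^*;x^s)\ge u(y^*;x^{y^*})\ge y^*(1-e(y^*))\ge y^*(1-\bar e).
\]
Taking the expectation of $F(Y;x^s)$ and dividing by $y^*$, we obtain
\[
\beta\ge\frac{1+w}2(1-\bar e)+\frac{1-w}2\Big(\frac{1+w}w\,e(s)-1\Big).
\]
Now take the supremum over $s$. Since $1/2\le w\le1$,
\[
\beta\ge w-\frac{(1+w)(2w-1)}{2w}\,\bar e\ge w-\frac{(1+w)(2w-1)}2\,\beta'.
\]
Letting $n_0\to\infty$ and rearranging gives $\beta\ge2w/(2w^2+w+1)$. As $w\to1/\sqrt2$, this tends to $\beta^*$. For $w=1$, the two objectives have the same function $F$, and the bound is $\beta\ge1/2$.
\end{proof}

Together with Theorems~\ref{thm:mtgc-lb} and~\ref{thm:magc-lb}, these results show that the optimal randomized ratio depends on the number of groups. The optimal deterministic ratio, in contrast, is $2$ both for two groups and for arbitrarily many \cite{ZLC,GZ}.

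\section{Conclusion}

We have improved the upper and the lower bounds on randomized strategyproof mechanisms for the $mtgc$ and the $magc$ on the line. For two groups the optimal ratios are $(5+4\sqrt2)/7$ and $3/2$. For an unrestricted number of groups they lie in $[1+1/\sqrt3,\,67/36]$ and $[(3+\sqrt{10})/4,\,13/8]$, respectively.

Closing these two gaps remains open. The constants in BRM were chosen to keep the proof short, and we do not claim that they are optimal. It would also be useful to know whether cut rules attain the optimal ratio for every number of groups, as they do for two.

\end{document}
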